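# THE PRICE OF RETENTION IN NODE-PRIVATE CONTRIBUTION BOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contribution bounding selects training examples so that each user appears in at most $k$ of them. Under node privacy, the learner must also pay for the selector's recourse, the number of selected examples that change when a user is removed. On $N$ examples, exact selection has linear recourse, while quadratic regularization gives up a fraction $\gamma$ of the optimum and has recourse $O(\sqrt{Nk/\gamma})$ at large caps. We ask whether this square root belongs to the method or to the problem. For large caps, degrees at most $2k$, and at most three users per example, we show that the optimal recourse is the smaller of $k\exp(\tilde\Theta(1/\gamma))$ and $\sqrt{Nk/\gamma}$, the latter up to a factor $\log\log N$. Quadratic regularization is therefore nearly optimal among all selectors once $\gamma$ is slightly below $1/\log N$. The lower bound applies to the privacy factor at every fixed budget, and the exponential growth also occurs on average over random structures. With two users per example, the cost is polynomial in $1/\gamma$.

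## 1 INTRODUCTION

An email or a coauthored paper concerns several people at once. Ganesh et al. (2025) train on such data in two phases. A selector keeps at most $k$ examples per user, and an example-private learner runs on what is kept. Their guarantee treats the attribution structure as public.

Anonymous (2026), henceforth SCB, studies this pipeline under node privacy, which also hides whether a user is present. A deletion can then alter the selection far from the deleted user. SCB shows that exact selectors have linear recourse on odd cycles. It also shows that a quadratic penalty of strength $\lambda$ loses at most a fraction $\lambda/2$ of the fractional optimum and limits its movement to $\sqrt{2Nk/\lambda}$.

These results leave the cost of *approximate* selection open. The lower bound disappears once a small loss is allowed, because a cycle can be cut into short paths. The upper bound passes from the Euclidean norm to the $\ell_1$ norm by Cauchy–Schwarz, so it is tight only if one deletion spreads evenly over the dataset. Can every good selector be forced to spread a deletion in this way? We show that it can.

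**Our contributions.** Write $\gamma$ for the fraction of the optimum that a selector may lose.

1. **A lower bound for approximate selectors.** We encode a fast Hadamard transform in a structure with at most three users per example and degrees at most $2k$. A selector with small loss must evaluate the transform, which spreads one user's presence over all outputs (Section 3.1).

2. **Instability on typical structures.** Recourse $k\exp(\tilde\Omega(1/\gamma))$ is also necessary, on average, on structures built from any locally tree-like 3-regular system of triples, including a random one (Section 3.2).

3. **Nearly matching selectors.** A primal-dual method stopped early has recourse $k\exp(O(1/\gamma))$ on these classes. When examples have at most two users, $O(k/\gamma^2)$ suffices (Section 4).

4. **The frontier for recourse and privacy.** The same bounds hold for the privacy factor at any fixed budget. They show that the dependence of SCB's bound on $N$, $k$ and $\lambda$ is optimal at high retention, up to a doubly logarithmic factor (Section 5).

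## 2 PRELIMINARIES

**Notation.** A *structure* $H=(V,E)$ has users $V$ and examples $E$. Each example is attributed to a nonempty set of users, and different examples may have the same set. Two structures are *node-adjacent* if one arises from the other by deleting a user and all of that user's examples. The class $\mathcal H(N,r,\Delta)$ contains the structures with at most $N$ examples, at most $r$ users per example, and degrees at most $\Delta$. We assume $\Delta\ge k$.

**Contribution bounding.** Let $A$ be the user–example incidence matrix. Weights $y\in[0,1]^E$ are *feasible* if every *load* $(Ay)_u$ is at most $k$, and a set is feasible if its indicator is. The maximum feasible size and mass are $\mathrm{OPT}_{\rm IP}\le\mathrm{OPT}_{\rm LP}$. A *selector* maps $H$ to a random feasible set $S(H)$ without reading the contents of the examples. Its running time is unrestricted.

**Definition 1 (Loss).** *A selector has loss $\gamma$ on a class if $\mathbb E|S(H)|\ge(1-\gamma)\,\mathrm{OPT}_{\rm IP}(H)$ for every $H$ in the class.*

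**Definition 2 (Recourse).** *For node-adjacent $H,H'$, let $\mathrm{rec}(H,H')$ be the minimum of $\mathbb E|S(H)\triangle S(H')|$ over all couplings. The recourse of a selector on a class is the maximum over adjacent pairs.*

**Definition 3 (Privacy factor).** *A number $t$ is a valid factor at budget $(\varepsilon,\delta)$ if running any $(\varepsilon/t,0)$-example-DP learner on the selected contents is $(\varepsilon,\delta)$-node-DP, for all contents.*

Example-DP is differential privacy under insertion or deletion of one example. Node-DP is differential privacy under node adjacency, with surviving contents unchanged. The *movement* of a rule $y(H)$ is the maximum of $\|y(H)-y(H')\|_1$ over adjacent pairs, where absent examples have weight zero.

**Two results of SCB.** Our upper bounds use the following facts.

- **(F1)** For $0<\lambda\le1$, the feasible maximizer of $\sum_e y_e-\frac\lambda2\|y\|_2^2$ has mass at least $(1-\lambda/2)\mathrm{OPT}_{\rm LP}$ and movement at most $\sqrt{2Nk/\lambda}$ (their Theorem 3 and Lemma 15).
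- **(F2)** *Priority-truncated sampling* samples each $e$ independently with probability $y_e$. It keeps those sampled examples that are among the first $k$ at each of their users, in a shared random order. If $y$ has movement $\mu$, this selector has recourse at most $(1+r)\mu$. For $0<\delta\le1/2$ it has a valid factor $O(r(\mu+\log(1/\delta)))$ (their Lemmas 13 and 14 and Theorems 4 and 8).

**Related work.** For approximate matching in graphs under edge deletion, Yoshida & Zhou (2021) prove a sensitivity lower bound $\Omega(1/\gamma)$, and Yoshida & Zhang (2025) an upper bound $\Delta^{O(1/\gamma)}$. Lower bounds polynomial in the input size are known for constraint satisfaction and covering problems at constant accuracy (Fleming & Yoshida, 2024; Fleming et al., 2026; Yoshida & Zhang, 2026). No such bound holds in our regime, where large caps make the problem essentially a linear program and constant accuracy permits recourse $O(k)$. We know of no earlier sensitivity lower bound for packing linear programs that is superpolynomial in $1/\gamma$.

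For simple graphs, Aden-Ali et al. (2026) obtain node privacy by randomizing degree cutoffs, so that the selector's own randomness conceals a deletion. A recourse bound alone therefore does not settle the privacy cost, and we prove the privacy lower bound directly. Appendix A credits the techniques we borrow.

## 3 INSTABILITY OF NEAR-OPTIMAL CONTRIBUTION BOUNDING

### 3.1 A lower bound for every selector

We show that one signed count of the selected examples reveals whether a user is present, with a wide margin.

**Definition 4 (Separation).** *A selector $(t,\eta)$-separates a node-adjacent pair $H,H'$ if there are labels $\chi_e\in\{-1,0,1\}$, common to both structures, with*
$$\Pr\Big[\sum_{e\in S(H)}\chi_e<t\Big]+\Pr\Big[\sum_{e\in S(H')}\chi_e>-t\Big]\le\eta .$$

**Theorem 1 (Small loss forces separation).** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $k/N\le\gamma\le c$ and $k\ge\min\{1/\gamma,\ C\log^2(N/k)\}$. Every selector with loss $\gamma$ on $\mathcal H(N,3,2k)$ $(t,\eta)$-separates some pair, where*
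$$t\ \ge\ c\,\min\left\{k\exp\Big(\frac{c}{\gamma\log(1/\gamma)}\Big),\ \frac{\sqrt{Nk/\gamma}}{\log\log(N/k)}\right\}. \tag{1}$$

**Why a square root appears.** Let $x\in\{\pm1\}^n$ record which of $n=4^R$ designated users are absent. We arrange the caps so that a selection wasting no capacity computes $Ux$, where $U$ is a Hadamard transform with $R$ orthogonal layers. Wasted capacity appears as error in individual gates.

Orthogonality keeps these errors from being amplified in the Euclidean norm. A loss somewhat below $1/R$ therefore leaves the output close to $Ux$, and applying $U^\top$ recovers most bits of $x$. Every entry of $U$ is $\pm n^{-1/2}$, so changing one recovered bit requires changing the output by about $\sqrt n$ in $\ell_1$. Each layer thus doubles the recourse while adding only a constant to the required accuracy $1/\gamma$, up to logarithms. When the size budget allows no more layers, we spend the remaining accuracy on copies of the outputs. The proof is in Appendix B.1.

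### 3.2 Instability on locally tree-like structures

The exponential growth does not need an engineered circuit. Let $\Gamma$ be a 3-regular bipartite graph between $n$ users and $n$ *groups*. Put $q=\lfloor k/4\rfloor$ and fix an integer $1\le a\le q$. Each group contributes $2q$ examples attributed to its three users. Each user $v$ has $k-3q-a$ examples alone and shares $2a$ examples with a *partner* $s_v$, who has no others. For $x\in\{\pm1\}^n$, obtain $H_x$ by deleting the partners with $x_v=1$. All degrees are at most $2k$. Write $x^{\oplus v}$ for $x$ with bit $v$ flipped.

**Theorem 2 (Average recourse).** *There is an absolute $c>0$ such that, for $\gamma\le c$ and $k\ge1/\gamma$, some $a=a(k,\gamma)$ has the following property. Suppose that, for all but $\gamma n$ users, the ball of radius $3/\gamma$ in $\Gamma$ induces a tree. Then every selector with loss $\gamma$ on the structures $H_x$ satisfies, for uniform $x$ and $v$,*
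$$\mathbb E_{x,v}\ \mathrm{rec}(H_x,H_{x^{\oplus v}})\ \ge\ k\exp\Big(\frac{c}{\gamma\log^{3/2}(1/\gamma)}\Big).$$

The selector may be tailored to $\Gamma$. For fixed $\gamma$, a uniformly random $\Gamma$ meets the hypothesis with probability tending to one, since its expected number of cycles of each fixed length is bounded. Appendix B.2 gives the proof.

## 4 STABLE SELECTION AT HIGH RETENTION

Fact (F1) supplies the second term of (1). For the first term we run the primal-dual method of Chambolle & Pock (2011) for a fixed number of steps. Its error after $T$ steps is $O(1/T)$, and each step enlarges a perturbation by a constant factor. Below, $\mathrm{clip}$ projects each coordinate onto $[0,1]$.

> **Algorithm 1** Early-stopped primal-dual weights
>
> **Require:** $H\in\mathcal H(N,r,\Delta)$, cap $k$, and $\gamma\in(0,1)$
>
> 1. Set $\kappa=r\Delta/k$, $T=\lceil4\kappa/\gamma\rceil$, $y_0=0\in\mathbb R^E$ and $p_0=0\in\mathbb R^V$.
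> 2. For $j=0,\dots,T-1$, set $y_{j+1}=\mathrm{clip}\big(y_j+(\mathbf 1-A^\top p_j)/\kappa\big)$ and $p_{j+1}=\mathrm{clip}\big(p_j+(A(2y_{j+1}-y_j)-k\mathbf 1)/k\big)$.
> 3. Let $\bar y=\frac1T\sum_{j=1}^Ty_j$.
> 4. Return $\hat y_e=\bar y_e/\max\{1,\ \max_{u\in e}(A\bar y)_u/k\}$.

**Theorem 3 (Movement independent of size).** *Algorithm 1 returns feasible weights of mass at least $(1-\gamma/2)\mathrm{OPT}_{\rm LP}$. Its movement is at most $2r\Delta\,4^T$.*

SCB halves the weights before sampling. At large caps this is unnecessary.

**Lemma 4 (Rounding at full weight).** *For feasible $y$, priority-truncated sampling gives $\mathbb E|S|\ge(1-r/\sqrt k)\sum_ey_e$.*

For comparison, a standard diagonal-dominance argument shows that Theorems 1 and 2 need three users per example.

**Proposition 5 (Two users per example).** *On $\mathcal H(N,2,\Delta)$, for $\gamma\in(0,1)$, there are feasible weights of mass at least $(1-\gamma/2)\mathrm{OPT}_{\rm LP}$ and movement at most $20\Delta/\gamma^2$.*

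The three proofs are in Appendix C.

## 5 FROM SEPARATION TO THE PRIVACY FACTOR

**Lemma 6 (Consequences of separation).** *Suppose a selector $(t,\eta)$-separates $H,H'$.*

*(i) Under every coupling, $|S(H)\triangle S(H')|\ge2t$ with probability at least $1-\eta$.*

*(ii) If $\eta=e^{-\varepsilon}/5$ and $\delta\le1/2$, every valid factor at budget $(\varepsilon,\delta)$ exceeds $\varepsilon t/(\varepsilon+\ln5)$.*

The learner witnessing (ii) releases a single sum with Laplace noise. Combining the lemma with Sections 3 and 4 gives our main result.

**Theorem 7 (The stability–retention frontier).** *There are absolute constants $c,C>0$ such that, for $k/N\le\gamma\le c$ and $k\ge36/\gamma^2$, the optimal recourse $t^*$ of selectors with loss $\gamma$ on $\mathcal H(N,3,2k)$ satisfies*
$$c\min\left\{k\,e^{c/(\gamma\log(1/\gamma))},\ \frac{\sqrt{Nk/\gamma}}{\log\log(N/k)}\right\}\ \le\ t^*\ \le\ C\min\left\{k\,e^{C/\gamma},\ \sqrt{Nk/\gamma}\right\}.$$
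*For every $\varepsilon>0$ and $0<\delta\le1/2$, the optimal valid factor obeys the same bounds, with $c$ depending on $\varepsilon$ and with $C\log(1/\delta)$ added on the right.*

Both statements are proved in Appendix D. Put $m=N/k$. When $\gamma$ is below a small constant times $1/(\log m\log\log m)$, both minima equal their second terms. From there down to $\gamma=1/m$, no selector improves on quadratic regularization with full-weight rounding by more than $O(\log\log m)$ in recourse.

**Scope.** The lower bounds concern selectors that respect the cap and ignore contents, composed with arbitrary learners. As on SCB's odd cycle, the degrees are small enough that training on all examples would be cheap. The bounds also do not make the square root necessary at constant loss, where Theorem 3 removes it on this class. We have not optimized the constants.

## 6 CONCLUSION

With three users per example, the privacy cost of contribution bounding grows exponentially as the loss shrinks, until it reaches the cost of quadratic regularization. Two gaps remain at large caps: a factor $\log(1/\gamma)$ in the exponent and a factor $\log\log(N/k)$ on the square root. Both come from keeping the intermediate values of the transform within range. The frontier for small caps and for unbounded degrees is not determined here.

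## REPRODUCIBILITY STATEMENT

The results are theoretical. Apart from (F1), (F2) and textbook facts, every step is proved in the appendix.

## GUIDE TO THE APPENDIX

- **Appendix A: Related work.** Sources of the techniques.
- **Appendix B: Proofs for instability.** The Hadamard construction and tree-like structures.
- **Appendix C: Proofs for stable selection.** Early stopping, rounding, and the two-user case.
- **Appendix D: Privacy transfer.** Separation and the frontier.

## A RELATED WORK

**Encodings and attacks.** Circuits and linear systems have been encoded in packing programs to prove computational hardness (Trevisan & Xhafa, 1998; Kyng et al., 2020). Our cycles are multi-valued versions of the variable gadget for three-dimensional matching (Garey & Johnson, 1979), and our inputs use the rigidity of odd cycles exploited by SCB. Recovering bits from a perturbed Hadamard transform is the attack of Dwork & Yekhanin (2008). Here the retention requirement forces the selector to compute the transform, and the attacker asks one query. The proof of Theorem 2 correlates outputs with random input bits, as fingerprinting arguments do (Bun et al., 2014).

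**Stable algorithms.** Local algorithms for packing programs (Kuhn et al., 2006) already give movement independent of $N$ at bounded degree, through the link between locality and sensitivity (Varma & Yoshida, 2023). The role of Theorem 3 is to obtain an exponent linear in $1/\gamma$. Its convergence proof follows the proximal-point view of He & Yuan (2012).

**Other routes to node privacy.** Aden-Ali et al. (2026) and Bobocea & Smith (2026) also privatize gradient sums on graphs through Lipschitz extensions. Those methods read the contents and fall outside our lower bounds.

## B PROOFS FOR INSTABILITY

Let $Z$ be a linear combination of independent uniform signs whose coefficient vector has Euclidean norm at most $\nu$. Integrating Hoeffding's inequality gives, for $s>0$,
$$\mathbb E(|Z|-s)_+\le\frac{2\nu^2}{s}\,e^{-s^2/(2\nu^2)}. \tag{2}$$

### B.1 Proof of Theorem 1

We first prove a version with explicit parameters. Let $C_0=4\cdot10^5$.

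**Proposition 8.** *Let $\eta\in(0,1)$, let $R\ge1$ and $\ell\ge8R$ be integers, and let $L\ge\ln(10^4R/\eta)$. Suppose $\gamma\le\eta/(C_0\ell L)$ and $k\ge C_0RL/\eta$. Every selector with loss $\gamma$ on $\mathcal H(4k\ell4^R,3,2k)$ $(t,\eta)$-separates some pair, with $t\ge k\ell2^R/(40\sqrt L)$.*

*Proof.* Put $n=4^R$, $q=\lfloor k/6\rfloor$ and $a=\lfloor q/\sqrt{2L}\rfloor$. The hypotheses give $q\ge k/12$ and $q/\sqrt{8L}\le a\le q/2$. In particular,
$$q/a^2\le96L/k,\qquad e^{-q^2/(2a^2)}\le e^{-L}. \tag{3}$$

**The transform.** The $4\times4$ matrix $G=\frac12\mathbf 1\mathbf 1^\top-I$ is orthogonal and has entries $\pm\frac12$. Let $U_j$ act as $G$ on the $j$th factor of $(\mathbb R^4)^{\otimes R}$ and as the identity on the others. Each $U_j$ is orthogonal, with four entries $\pm\frac12$ in every row and column. The product $U=U_R\cdots U_1=G^{\otimes R}$ has entries $\pm2^{-R}$. We encode the system
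$$z_0=ax,\qquad z_j=U_jz_{j-1}\quad(1\le j\le R).$$

**Wires.** For $0\le j\le R$ and $i\in[n]$, create a cycle of new users, called the wire $(j,i)$. Its length is $13$ if $j=0$, is $12$ if $0<j<R$, and is $2\ell$ if $j=R$. Consecutive users share a *bundle* of $2q$ examples. Number the bundles $0,1,\dots$ around each cycle. Each wire user also has $k-2q$ single-user examples, called *fillers*.

**Inputs.** On wire $(0,i)$, the user between bundles $12$ and $0$ is the *port*. The port has only $k-2q-2a$ single-user fillers, and shares $4a$ further fillers with a new user $s_i$. The structure $H_x$ contains $s_i$ exactly when $x_i=-1$. Thus the port has $k-2q-2ax_i$ fillers in all, and flipping one bit of $x$ gives a node-adjacent structure.

**Checks.** For $j\ge1$, write $2z_{j,i}-2(U_jz_{j-1})_i$ as a sum of six terms $\pm z_w$, where $w$ is a wire and $z_{j,i}$ appears twice. Create two *check users*, one for this sum and one for its negative. For each term $+z_w$ of its sum, add the check user to all examples of an unused even bundle of $w$. For each term $-z_w$, use an odd bundle. Give each check user $k-6q$ single-user fillers.

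A wire occurs in at most six terms of the system. It therefore needs at most six even and six odd bundles, which it has. Every example has at most three users. Wire users have degree at most $k+2q+2a$, check users have degree $k+6q$, and $s_i$ has degree $4a\le k$. All of these are at most $2k$. There are $n(12R+1+2\ell)$ wire users, and the number of examples is at most $kn(14R+2+2\ell)\le4k\ell n$.

**Step 1: wasted capacity bounds the gate errors.** Fix a feasible set $S$ in $H_x$. For a user $u$, let $F_u$ count its fillers, let $f_u$ count its unselected fillers, and let $\sigma_u\ge0$ be $k$ minus its load. Each bundle example has exactly two wire users. Summing their loads gives
$$|S|=W(x)-\mathrm{def}(S),\qquad \mathrm{def}(S)=\frac12\sum_{u\text{ wire}}(\sigma_u+f_u)+\sum_{u\text{ check}}f_u,$$
where $W(x)=\frac12\sum_{u\text{ wire}}(k+F_u)+\sum_{u\text{ check}}F_u$ does not depend on $S$.

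On a given wire, let $q+d_b$ be the number of selected examples in bundle $b$, so $|d_b|\le q$. The load of the user $u$ between bundles $b$ and $b'$ gives
$$d_b+d_{b'}=f_u-\sigma_u,$$
with $2ax_i$ added to the right side at a port. Let $\zeta_w=\sum_{u\in w}(\sigma_u+f_u)$. Define the *value* $z_w\in[-q,q]$ as the average of $(-1)^bd_b$ over the bundles of $w$.

The numbers $(-1)^bd_b$ on one wire differ pairwise by at most the sum of $\sigma_u+f_u$ over its users other than a port. On an input wire with port $u$, the mean of $d_0$ and $d_{12}$ is within $\sigma_u+f_u$ of $ax_i$. Hence
$$|(-1)^bd_b-z_w|\le\zeta_w,\qquad |z_{0,i}-ax_i|\le\zeta_{(0,i)}.$$

Put $g_0=z_0-ax$ and $g_j=z_j-U_jz_{j-1}$. The cap at a check user $u$ says that the sum of $d_b$ over its six bundles is at most $f_u$. The two check users $u,u'$ of an equation therefore give
$$2|g_{j,i}|\le f_u+f_{u'}+\sum_{\text{six terms}}\zeta_w .$$
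Summing over all equations and inputs,
$$\sum_{j=0}^R\|g_j\|_1\le\frac12\sum_{u\text{ check}}f_u+4\sum_w\zeta_w\le8\,\mathrm{def}(S). \tag{4}$$

**Step 2: the optimum wastes little.** Let $z^*_j=aU_j\cdots U_1x$ be the exact solution, with $z_0^*=ax$. Let $\Omega(x)=\sum_{j,i}(|z^*_{j,i}|-q)_+$ be its total overflow.

Round each $z^*_w$ to a nearest integer $\tilde z_w$ in $[-q,q]$. This leaves the inputs unchanged. Select all fillers, and select $q+(-1)^b\tilde z_w$ examples from bundle $b$ of wire $w$. Every wire user then has load exactly $k$, and the set has size $W(x)$.

Since $z^*$ satisfies every equation, the total overload of the check users is at most $6\sum_w|\tilde z_w-z^*_w|\le3nR+6\Omega(x)$. Removing at most that many examples restores feasibility, so $\mathrm{OPT}_{\rm IP}(H_x)\ge W(x)-3nR-6\Omega(x)$. A selector with loss $\gamma$ therefore satisfies, for each $x$,
$$\mathbb E\,\mathrm{def}(S(H_x))\le4\gamma k\ell n+3nR+6\Omega(x). \tag{5}$$
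From now on let $x$ be uniform. Each $z^*_{j,i}$ has coefficient norm $a$, so (2) and (3) give
$$q\,\mathbb E\,\Omega\le2a^2nRe^{-L}. \tag{6}$$

**Step 3: the errors are not amplified.** Let $D_j=z_j-z^*_j$. Then $D_0=g_0$ and $D_j-g_j=U_jD_{j-1}$. With $D_{-1}=0$, orthogonality gives, for all $j\ge0$,
$$\|D_j\|_2^2-\|D_{j-1}\|_2^2=\|D_j\|_2^2-\|D_j-g_j\|_2^2\le2\langle g_j,D_j\rangle .$$
We have $|D_{j,i}|\le2q+(|z^*_{j,i}|-q)_+$ and $|g_{j,i}|\le3q$. Summing over $j$ and using (4),
$$\|D_R\|_2^2\le4q\sum_j\|g_j\|_1+6q\Omega\le32q\,\mathrm{def}(S)+6q\Omega .$$
Take expectations and apply (5), (6) and (3):
$$\frac{\mathbb E\|D_R\|_2^2}{a^2n}\le12288\,\gamma\ell L+\frac{9216\,RL}{k}+396\,Re^{-L}\le\frac\eta8 . \tag{7}$$

**Step 4: reading one bit.** Put $\hat x=U^\top z_R/a$. Then $\|\hat x-x\|_2=\|D_R\|_2/a$. By (7), there are an index $i$ and a setting of the other bits such that
$$\mathbb E[(\hat x_i-1)^2\mid x_i=1]+\mathbb E[(\hat x_i+1)^2\mid x_i=-1]\le\eta/4 .$$
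Let $H$ and $H'$ be the structures with $x_i=1$ and $x_i=-1$. Label the examples in bundle $b$ of output wire $(R,i')$ with $(-1)^b\operatorname{sign}(U_{i'i})$, and label all other examples $0$. Output wires have even length, so the offsets $q$ cancel and
$$\sum_{e\in S}\chi_e=2\ell\,2^R\,(U^\top z_R)_i=2t\,\hat x_i,\qquad t=\ell a2^R.$$
Each event in Definition 4 forces $(\hat x_i-x_i)^2>1/4$. By Markov's inequality their probabilities sum to at most $\eta$. Finally, $a\ge k/(12\sqrt{8L})\ge k/(40\sqrt L)$. ∎

*Proof of Theorem 1.* Let $m=N/k$ and $h=\min\{1/\gamma,\log_2m\}$. Set
$$L=\ln\frac{10^4h}{\eta},\qquad \ell=\Big\lfloor\frac{\eta}{C_0\gamma L}\Big\rfloor,\qquad R=\Big\lfloor\min\Big\{\frac\ell8,\ \log_4\frac m{4\ell}\Big\}\Big\rfloor .$$
Constants below depend on $\eta$. We have both $L=O(\log(1/\gamma))$ and $L=O(\log\log m)$. For small $c$, this gives $\ell\ge\max\{8,\sqrt L\}$ and $\ell=\Theta(1/(\gamma L))$. Also $\ell\le m/16$, because $\gamma\ge1/m$. Thus $1\le R\le h$, $\ell\ge8R$ and $4k\ell4^R\le N$.

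The quantity $C_0RL/\eta$ is at most $1/\gamma$ and is also $O(\log^2m)$, so it is at most $k$. Proposition 8 now gives
$$t\ge\frac{k\ell}{80\sqrt L}\min\Big\{2^{\ell/8},\sqrt{\frac m{4\ell}}\Big\}\ge\min\Big\{\frac k{80}\,2^{\ell/8},\ \frac k{160}\sqrt{\frac{m\ell}L}\Big\}.$$
Substituting $\ell=\Theta(1/(\gamma L))$ and the two bounds on $L$ proves (1). ∎

### B.2 Proof of Theorem 2

For a small absolute constant $c_1$, set
$$M=\Big\lfloor\frac1{\gamma\sqrt{\ln(1/\gamma)}}\Big\rfloor,\qquad a=\Big\lfloor\frac q{\sqrt{6M\ln M}}\Big\rfloor,\qquad R=\Big\lfloor\frac{c_1M}{\ln M}\Big\rfloor .$$
For small $\gamma$ and $k\ge1/\gamma$, we have $1\le a\le q$ and $a/\sqrt M=\Theta(\gamma k)$.

Call a user of $\Gamma$ *good* if its ball of radius $2M+2$ induces a tree. At most $\gamma n$ users are not good. In $\Gamma$, at most $3\cdot4^j$ users lie at distance $2j+1$ from a group. For $j\ge1$, at most $6\cdot4^{j-1}$ users lie at distance $2j$ from a user.

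**The residual.** Let $B$ be the user–group incidence matrix, and call the examples outside the groups fillers. User $v$ has $F_v=k-3q-ax_v$ fillers. Given $S$, let $q+z_b$ be the number of examples selected from group $b$, and define $f_v$ and $\sigma_v$ as in Appendix B.1. Counting loads gives
$$g:=Bz-ax=f-\sigma,\qquad |S|=W(x)-\frac13\sum_v(\sigma_v+2f_v), \tag{8}$$
where $W(x)=\frac13\sum_v(k+2F_v)$. For feasible $S$ it follows that $\|g\|_1\le3(W(x)-|S|)$. Also $\|g\|_\infty\le3q+a\le k$.

**The optimum has a small residual.** For good $v$, define a vector on groups by
$$\psi_v(b)=\tfrac13(-\tfrac12)^j(1-j/M)\quad\text{if }\mathrm{dist}(v,b)=2j+1\text{ with }j\le M,$$
and $\psi_v(b)=0$ otherwise. In the tree around $v$, a user at distance $2j\ge2$ has one parent group and two child groups. Hence $B\psi_v$ equals $1$ at $v$, equals $(-\frac12)^{j-1}/(3M)$ at distance $2j$ for $1\le j\le M$, and vanishes elsewhere. With $\mathbf e_v$ the unit vector at $v$, the counts above give, for each group $b$ and user $u$,
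$$\sum_{v\text{ good}}\psi_v(b)^2\le M,\qquad\sum_{v\text{ good}}(B\psi_v-\mathbf e_v)(u)^2\le1/M .$$

Put $z^*=a\sum_{v\text{ good}}x_v\psi_v$. Then $\mathbb E\|Bz^*-ax\|_1\le an/\sqrt M+a\gamma n$. Round each $z^*_b$ to a nearest integer $\tilde z_b$ in $[-q,q]$. By (2), $\mathbb E|\tilde z_b-z^*_b|\le\frac12+2aM^{-2}$. Since $\gamma k\ge1$, the residual $\tilde g=B\tilde z-ax$ satisfies $\mathbb E\|\tilde g\|_1=O(\gamma kn)$.

Select all fillers and $q+\tilde z_b$ examples from each group. The identities (8) hold for this possibly infeasible set, with $\sigma=-\tilde g$. Removing at most $\|\tilde g\|_1$ examples makes it feasible, so $\mathrm{OPT}_{\rm IP}(H_x)\ge W(x)-2\|\tilde g\|_1$. As $H_x$ has at most $kn$ examples, a selector with loss $\gamma$ has
$$\mathbb E\|g\|_1=O(\gamma kn)=O(an/\sqrt M). \tag{9}$$

**A small residual forces distant changes.** For good $v$, let $\phi_v(u)=(-\frac12)^j$ if $\mathrm{dist}(v,u)=2j\le2R$, and let $\phi_v(u)=0$ otherwise. This is the radial null vector of the cubic tree, truncated at radius $2R$. It sums to zero over the users of every group, except for the groups at distance $2R+1$ from $v$. Thus
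$$X_v:=\langle\phi_v,Bz\rangle=(-2)^{-R}\sum_{b:\ \mathrm{dist}(v,b)=2R+1}z_b .$$
One example changes $X_v$ by at most $2^{-R}$. Conditioning on the bits other than $x_v$ therefore gives
$$\mathbb E[x_vX_v]\le2^{-R-1}\,\mathbb E_x\,\mathrm{rec}(H_x,H_{x^{\oplus v}}). \tag{10}$$

On the other hand, $X_v=a\langle\phi_v,x\rangle+\langle\phi_v,g\rangle$ and $\phi_v(v)=1$. With $\xi=\sum_{v\text{ good}}x_v\phi_v$,
$$\sum_{v\text{ good}}\mathbb E[x_vX_v]\ge(1-\gamma)an-|\mathbb E\langle\xi,g\rangle| .$$
Each coordinate of $\xi$ has squared coefficient norm at most $1+\frac32R\le3R$. Put $s=\sqrt{18R\ln M}$. By (2) and (9),
$$|\mathbb E\langle\xi,g\rangle|\le s\,\mathbb E\|g\|_1+kn\cdot\frac{6R}{s}M^{-3}\le O(\sqrt{c_1}\,an)+knM^{-2}.$$
This is at most $an/4$ when first $c_1$ and then $\gamma$ are small. So the sum of the left sides of (10) over good users is at least $an/2$, and the average recourse is at least $a2^R$. Since $a\ge\gamma k$ and $R=\Theta\big(1/(\gamma\log^{3/2}(1/\gamma))\big)$, the theorem follows. ∎

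## C PROOFS FOR STABLE SELECTION

### C.1 Proof of Theorem 3

**Retention.** Let $\mathcal L(y,p)=\langle\mathbf 1,y\rangle-\langle p,Ay-k\mathbf 1\rangle$. Since $\|A\|_2^2\le r\Delta=\kappa k$, the matrix
$$P=\begin{pmatrix}\kappa I&-A^\top\\-A&kI\end{pmatrix}$$
is positive semidefinite, and $\|(y,p)\|_P^2\le2\kappa\|y\|_2^2+2k\|p\|_2^2$.

Fix $w=(y,p)$ with coordinates in $[0,1]$, and write $w_j=(y_j,p_j)$. The optimality conditions of the two projections in step 2 rearrange to
$$\langle\mathbf 1-A^\top p_{j+1},\,y-y_{j+1}\rangle\le\langle\kappa(y_{j+1}-y_j)-A^\top(p_{j+1}-p_j),\,y-y_{j+1}\rangle,$$
$$\langle Ay_{j+1}-k\mathbf 1,\,p-p_{j+1}\rangle\le\langle k(p_{j+1}-p_j)-A(y_{j+1}-y_j),\,p-p_{j+1}\rangle .$$
Adding them gives
$$\mathcal L(y,p_{j+1})-\mathcal L(y_{j+1},p)\le\langle w_{j+1}-w_j,\,w-w_{j+1}\rangle_P\le\tfrac12\|w-w_j\|_P^2-\tfrac12\|w-w_{j+1}\|_P^2 .$$
Take $y$ to be an LP optimum, so that $\mathcal L(y,p_{j+1})\ge\mathrm{OPT}_{\rm LP}$. Take $p$ to be the indicator of the set $O$ of users whose load under $\bar y$ exceeds $k$. Averaging over $j$,
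$$\mathrm{OPT}_{\rm LP}-\mathcal L(\bar y,p)\le(\kappa\|y\|_2^2+k|O|)/T .$$
Here $\|y\|_2^2\le\mathrm{OPT}_{\rm LP}$. Also $k|O|\le r|E|\le\kappa\,\mathrm{OPT}_{\rm LP}$, because the constant weights $k/\Delta$ are feasible. So the right side is at most $(\gamma/2)\mathrm{OPT}_{\rm LP}$. Step 4 produces feasible weights and removes mass at most $\sum_u((A\bar y)_u-k)_+$. The remaining mass is therefore at least $\mathcal L(\bar y,p)$.

**Movement.** Use primes for the run after one user is deleted. Let $Y_j=\|y_j-y'_j\|_1$ and $Q_j=\frac kr\|p_j-p'_j\|_1$, the latter over surviving users. Clipping does not increase coordinate differences, and at most $\Delta$ examples are deleted. Since $\Delta/\kappa=k/r$,
$$Y_{j+1}\le Y_j+Q_j+\Delta,\qquad Q_{j+1}\le Q_j+2Y_{j+1}+Y_j .$$
Hence $Y_{j+1}+Q_{j+1}\le4(Y_j+Q_j)+3\Delta$, and $\|\bar y-\bar y'\|_1\le\Delta4^T$.

In step 4, each user radially retracts its incident weights onto the $\ell_1$ ball of radius $k$, and each example takes the smallest result. Radial retraction is $2$-Lipschitz in any norm, and each example has at most $r$ users. So step 4 is $2r$-Lipschitz. It also commutes with extension by zero, which completes the proof. ∎

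### C.2 Proof of Lemma 4

Let $X_u$ count the sampled examples of user $u$. Its mean $\mu_u$ is at most $k$, and its variance is at most $\mu_u$. Truncation removes at most $\sum_u(X_u-k)_+$ examples.

If $\mu_u\ge k/2$, then $\mathbb E(X_u-k)_+\le\frac12\mathbb E|X_u-\mu_u|\le\frac12\sqrt{\mu_u}\le\mu_u/\sqrt k$. Otherwise, apply $(s-b)_+\le s^2/(4b)$ with $s=X_u-\mu_u$ and $b=k-\mu_u$. This gives $\mathbb E(X_u-k)_+\le\mu_u/(2k)\le\mu_u/\sqrt k$. The lemma follows from $\sum_u\mu_u\le r\sum_ey_e$. ∎

### C.3 Proof of Proposition 5

Let $\lambda=\gamma/3$ and $\tau=1/(\lambda k+\Delta/\lambda)$. For $p\ge0$, define
$$y(p)=\mathrm{clip}\big((\mathbf 1-A^\top p)/\lambda\big),\qquad\Phi(p)=\big(p+\tau(Ay(p)-k\mathbf 1-\lambda kp)\big)_+ .$$

**Contraction.** For two arguments $p,p'$, the expressions inside the positive part differ by
$$\big((1-\tau\lambda k)I-\tau A\,\mathrm{diag}(\omega)A^\top\big)(p-p')$$
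for some $\omega\in[0,1/\lambda]^E$. This matrix has a nonnegative diagonal. The absolute sum of its column $u$ is $1-\tau\lambda k+\tau\sum_{e\ni u}\omega_e(|e|-2)\le1-\tau\lambda k$. So $\Phi$ is an $\ell_1$ contraction. Let $p$ be its fixed point and let $y=y(p)$.

**Retention.** The fixed-point equation says $\lambda kp_u=((Ay)_u-k)_+$. A user with $p_u>1$ would have load zero, so $p_u\le1$ and all loads are at most $(1+\lambda)k$.

The vector $y$ maximizes $\langle\mathbf 1-A^\top p,\cdot\rangle-\frac\lambda2\|\cdot\|_2^2$ over $[0,1]^E$. Compare it with an LP optimum $y^*$, and use $\langle p,Ay\rangle\ge k\|p\|_1\ge\langle p,Ay^*\rangle$. This gives $\sum_ey_e\ge(1-\lambda/2)\mathrm{OPT}_{\rm LP}$. We output $y/(1+\lambda)$, which is feasible and has the stated mass.

**Movement.** A deletion removes mass at most $2k$, and each removed example has at most one surviving user. The new map $\Phi'$ therefore moves the restriction of $p$ by at most $2\tau k$. By contraction, the new fixed point is within $2/\lambda$ of that restriction. The weights move by at most $2k+2\Delta/\lambda^2\le20\Delta/\gamma^2$. ∎

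## D PRIVACY TRANSFER

*Proof of Lemma 6.* (i) With probability at least $1-\eta$, the two signed counts differ by at least $2t$. Each example in the symmetric difference contributes at most one to that difference.

(ii) Use the labels as contents. Let the learner release their sum plus Laplace noise of scale $1/\varepsilon_0$, where $\varepsilon_0=\ln(1/\eta)/t$. This learner is $(\varepsilon_0,0)$-example-DP. Its noise exceeds $t$ in a given direction with probability $\eta/2$.

Let $\alpha$ be the probability of a nonpositive output on $H$, and $\alpha'$ the probability of a positive output on $H'$. Then $\alpha+\alpha'\le2\eta$. Node privacy would require $1-\alpha\le e^\varepsilon\alpha'+\delta$, and hence $\frac12\le e^\varepsilon(\alpha+\alpha')\le\frac25$, which is false. So no factor at most $\varepsilon/\varepsilon_0=\varepsilon t/(\varepsilon+\ln5)$ is valid. ∎

*Proof of Theorem 7.* For the lower bound on recourse, apply Theorem 1 with $\eta=1/2$ and then Lemma 6(i). For the lower bound on the factor, apply Theorem 1 with $\eta=e^{-\varepsilon}/5$ and then Lemma 6(ii).

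For the upper bounds, use either Theorem 3, where $\kappa=6$, or (F1) with $\lambda=\gamma$. Choose the one with the smaller movement bound, a choice that depends only on $N$, $k$ and $\gamma$. Both give mass at least $(1-\gamma/2)\mathrm{OPT}_{\rm LP}$. By Lemma 4, sampling loses a further fraction of at most $3/\sqrt k\le\gamma/2$. Fact (F2) converts the movement into the stated recourse and factor. ∎
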